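# Stagewise Independence Makes Distributionally Robust Three-Stage Linear Programs Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributionally robust multi-stage linear programs with independent stages are usually written in nested form. That form lets the worst-case distribution of a stage depend on earlier observations, so it does not enforce independence. We ask whether one can tell when this changes the optimal value. We consider three-stage programs with fixed, relatively complete recourse, whose ambiguity sets specify a box, the mean, and upper bounds on some second moments. With no second-moment bounds, the question is EXPTIME-complete. With such bounds in only one stage, it is decidable. With one bound in each of the two random stages, it is undecidable, even for one fixed ambiguity set and fixed dimensions. The same classification holds for deciding whether the value under independence is strictly below a given rational number. This value can always be approximated to any additive accuracy, but no algorithm converts every instance to an equivalent finite semidefinite program with rational data.

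**Keywords:** *stochastic programming, distributionally robust optimization, stagewise independence, undecidability*

**Mathematics Subject Classification:** *90C15; 90C47; 68Q17; 03D35*

## 1 Introduction

In a three-stage stochastic linear program, decisions and observations alternate in the order $x_1,z_1,x_2,z_2,x_3$. Li, Sun, Teo, Yu and Zhang [5] study the case where $z_1,z_2$ are independent and the law of $z_k$ is only known to lie in an ambiguity set $\mathcal P_k$. In inequality form, their feasible regions are

$$
\begin{aligned}
\mathcal X_1&=\{x_1: A_1x_1\ge b_1\},\\
\mathcal X_2&=\{x_2: A_2(z_1)x_1+B_2x_2\ge b_2(z_1)\},\\
\mathcal X_3&=\{x_3: A_3(z_1,z_2)x_1+B_3x_2+C_3x_3\ge b_3(z_1,z_2)\}.
\end{aligned}
$$

With $Q(x_1,x_2,z_1,z_2)=c_1^\top x_1+c_2^\top x_2+\min_{x_3\in\mathcal X_3}c_3^\top x_3$, their model is

$$
V_{\rm nest}=\inf_{x_1\in\mathcal X_1}\ \sup_{\mathbb P_1\in\mathcal P_1}\mathbb E_{\mathbb P_1}\Big[\inf_{x_2\in\mathcal X_2}\ \sup_{\mathbb P_2\in\mathcal P_2}\mathbb E_{\mathbb P_2}Q(x_1,x_2,z_1,z_2)\Big].\tag{1.1}
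$$

They convert it to a conic program under an affine decision rule.

In (1.1), $\mathbb P_2$ is chosen after $z_1$ is seen, so the worst case can make the stages dependent. The model that enforces independence is

$$
V_{\rm ind}=\inf_{x_1,\ x_2(\cdot)}\ \sup_{\mathbb P_1\in\mathcal P_1,\ \mathbb P_2\in\mathcal P_2}\mathbb E_{\mathbb P_1\otimes\mathbb P_2}Q(x_1,x_2(z_1),z_1,z_2),\tag{1.2}
$$

where the infimum is over feasible Borel policies. Always $V_{\rm ind}\le V_{\rm nest}$. It is natural to ask: *can one tell from the data whether (1.1) loses anything by leaving the independence assumption unused?*

The distinction between the two formulations is well known [9, 12]. For inventory models, Shapiro [10] showed that the values agree under mean and support information. Xin and Goldberg [17] showed that they can differ once variances are specified, and gave sufficient conditions for time consistency.

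On the computational side, NP-hardness is known for two-stage moment models [1] and for non-rectangular robust Markov decision processes [15]. The closest undecidability result we know is that of Suilen and Pérez [13] for non-rectangular discounted robust Markov decision processes. It uses an infinite horizon. By contrast, (1.2) is a convex problem with only two observations.

The contribution of this paper is to show that, for the type of ambiguity set used in the example of [5], the question is nevertheless undecidable. We also locate the boundary. It is EXPTIME-complete with means alone, and undecidability requires a second-moment bound in both random stages.

The key idea is that independence lets nature test a linear inequality among several values of the function $x_2(\cdot)$, while $z_1$ does not reveal which inequality is being tested. One policy must then satisfy all the inequalities at once. Hidden tests of this kind underlie the EXPTIME-hardness of succinct zero-sum games, due to Feigenbaum, Koller and Shor [4]. The main new step is to produce a continuum of such tests from a polyhedral cost and two scalar second-moment bounds.

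Section 2 states the assumptions and the known results we use. Section 3 proves the lower bounds. Section 4 proves the upper bounds and the main theorem. Section 5 gives an example and some remarks.

## 2 Structural Assumptions and Preliminaries

### 2.1 Notations

We write $1[\cdot]$ for an indicator, $\mathbf 1$ for the all-ones vector, and $\delta_z$ for a point mass. Problem data are rational and encoded in binary. A decision problem is *r.e.-complete* if it is recursively enumerable and the halting problem many-one reduces to it.

### 2.2 Structure of the ambiguity sets

Let $\Omega_k\subset\mathbb R^{r_k}$ be a compact box and let $I_k\subseteq\{1,\dots,r_k\}$. We take

$$
\mathcal P_k=\{\mathbb P:\ \mathbb P(\Omega_k)=1,\quad \mathbb E_{\mathbb P}z_k=\mu_k,\quad \mathbb E_{\mathbb P}z_{ki}^2\le v_{ki}\ \ (i\in I_k)\},\tag{2.1}
$$

where $\mu_k\in\operatorname{int}\Omega_k$ and $v_{ki}>\mu_{ki}^2$. After lifting, this is a special case of the format of Wiesemann, Kuhn and Sim [16]; see [5, Section 4.2].

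### 2.3 Related theorems

**Lemma 2.1** ([14]; [3, Chapter 6]). *The first-order theory of the ordered real field has effective quantifier elimination. Hence a real number defined by a formula with rational coefficients is algebraic and can be computed exactly. A semialgebraic family of nonempty sets has a semialgebraic, hence Borel, selection.*

**Lemma 2.2** (Richter–Rogosinski; see [11]). *Given a probability law and $N$ integrable functions, some law with at most $N+1$ atoms gives these functions the same expectations.*

A *two-counter machine* has finitely many states and two counters with values in $\{0,1,2,\dots\}$. Each non-halting state has one instruction of the form "increment a counter and go to $q_1$" or "if a counter is zero, go to $q_1$; otherwise decrement it and go to $q_2$."

**Lemma 2.3.** *(a)* [2] *Every language in EXPTIME is accepted by a polynomial-space alternating Turing machine. One may assume that all computation paths are finite and that nonterminal configurations have two successors.*

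*(b)* [8, Chapter 14] *For some fixed two-counter machine, the set of initial counter values from which it halts is r.e.-complete.*

### 2.4 Assumptions on the problem data

As in [5], $A_2,A_3,b_2,b_3$ are affine in the random vectors. We assume that $\mathcal X_1,\mathcal X_2,\mathcal X_3$ are nonempty and bounded along every feasible history. This is a promise on the input, and all instances constructed below satisfy it.

It follows that $Q$ is bounded and semialgebraic. For fixed $x_1$, the feasible triples $(x_2,z_1,z_2)$ form a polytope on which $Q$ is convex. By Lemmas 2.1 and 2.2, the value functions in (1.1) are semialgebraic. Choosing a semialgebraic near-minimizer $x_2(z_1)$ there proves $V_{\rm ind}\le V_{\rm nest}$.

We use the following form of the Edmundson–Madansky argument [7]. Select some coordinates, and for each choose a finite grid containing the endpoints of its interval. *Rounding* replaces each selected coordinate, independently, by one of its two neighbouring grid points, with probabilities that preserve its value in expectation. Denote the result by $\hat z$. If the grid spacing is at most $h$, then $\mathbb E[\hat z_i^2\mid z]\le z_i^2+h^2/4$.

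**Lemma 2.4.** *Fix $x_1$, and let $\hat x_2$ be a feasible Borel policy on the rounded points. Then $x_2(z_1)=\mathbb E[\hat x_2(\hat z_1)\mid z_1]$ is feasible on $\Omega_1$, and*

$$
Q(x_1,x_2(z_1),z_1,z_2)\le \mathbb E\big[Q(x_1,\hat x_2(\hat z_1),\hat z_1,\hat z_2)\mid z_1,z_2\big].
$$

*Proof.* The triple $(x_2(z_1),z_1,z_2)$ is the conditional mean of the feasible triple $(\hat x_2(\hat z_1),\hat z_1,\hat z_2)$. Apply convexity. ∎

## 3 Reformulation of Computations as Three-Stage Programs

### 3.1 From rules to linear inequalities

Let $\mathcal A$ be a compact metric space, whose points we call *statements*. A *rule* $\alpha_0\Leftarrow\alpha_1,\dots,\alpha_d$ has a head $\alpha_0$ and $d\in\{0,1,2\}$ premises. Consider a family of rules such that:

- for each $d$, the rules with $d$ premises form a compact subset of $\mathcal A^{d+1}$;
- each statement is the head of finitely many rules.

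A set $Z\subseteq\mathcal A$ is *self-supporting* if each of its members is the head of a rule whose premises all lie in $Z$. Given a goal $\alpha^*\in\mathcal A$, consider the following system for $y:\mathcal A\to\mathbb R$:

$$
y(\alpha_0)-\tfrac14\sum_{i=1}^d y(\alpha_i)<0\quad\text{for every rule},\qquad -y(\alpha^*)<0.\tag{3.1}
$$

**Lemma 3.1.** *If $\alpha^*$ lies in a self-supporting set, then (3.1) has no bounded solution. Otherwise it has a continuous solution.*

*Proof.* Let $Z\ni\alpha^*$ be self-supporting and let $y$ be a bounded solution. Put $\gamma=\max\{0,\sup_Zy\}$. The rules give $y\le\gamma/2$ on $Z$, so $\gamma=0$. This contradicts $y(\alpha^*)>0$.

For the second claim, put $y^0=0$ and

$$
y^{k+1}(\alpha)=\min\Big\{1,\ \min_{\text{rules}}\Big[\operatorname{dist}(\alpha,\alpha_0)+\tfrac14\sum_{i=1}^d y^k(\alpha_i)\Big]\Big\}.
$$

By induction these functions are nonnegative, 1-Lipschitz and nondecreasing in $k$. The inner minimum is attained by compactness. Every rule satisfies

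$$
y^k(\alpha_0)\le y^{k+1}(\alpha_0)\le\tfrac14\sum_i y^k(\alpha_i).\tag{3.2}
$$

If $y^{k+1}(\alpha)=0$, then $\alpha$ is the head of a rule whose premises are zeros of $y^k$. If this holds for all $k$, then one rule works for infinitely many $k$, and hence for all $k$. Thus the common zero set of the $y^k$ is self-supporting.

By hypothesis, therefore, $y^k(\alpha^*)>0$ for some $k$. Take $y=y^k-\delta$ with $0<\delta<y^k(\alpha^*)$. Then $y(\alpha^*)>0$, and by (3.2) the left side of each rule inequality is at most $-\delta/2$. ∎

### 3.2 From tests to three-stage programs

Let $m\ge2$ and $v>0$, and let $U$ be either $\{0\}$ or an interval $[-R,R]$. Put

$$
\Theta=\{0,\dots,m\}\times\{-1,1\}^n\times U.
$$

A point $\omega=(\kappa,b,u)$ consists of a *slot* $\kappa$, bits $b$ and a number $u$. Let $\mathcal M$ be the set of laws $P$ on $\Theta$ with

$$
P(\kappa=i)\le 1/m\quad(1\le i\le m),\qquad \mathbb E_Pu^2\le v.
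$$

Call $P$ *regular* if $P(\kappa=0)=0$. In that case $\kappa$ is uniform on $\{1,\dots,m\}$. For a pair $(P,P')\in\mathcal M^2$, expectations are taken under $P\otimes P'$, and primes mark the second component.

A *test* is a pair of functions $g_0,g_1$ on $\Theta^2$ with the following properties.

1. For fixed slots and bits, $g_0$ is affine in $(u,u')$ and $g_1$ is constant, with rational coefficients.
2. $\mathbb Eg_0\le0$ for every pair in $\mathcal M^2$. Pairs with equality are called *tight*.
3. Both members of every tight pair are regular.

A bounded Borel function $y$ on $\Theta$ *passes* the test if $\mathbb E[y(\omega)g_1(\omega,\omega')]<0$ for every tight pair.

**Lemma 3.2.** *From a test one can construct a three-stage instance with $V_{\rm nest}=0$ such that:*

*(a) if a continuous function passes the test, then $V_{\rm ind}<0$;*

*(b) if $V_{\rm ind}<0$, then a bounded Borel function passes the test.*

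*The set $\mathcal P_1=\mathcal P_2$ depends only on $m,n,U,v$. It has no second-moment bound if $U=\{0\}$, and one otherwise. The construction takes polynomial time if $m$ is bounded and $g_0,g_1$ are given as sums of terms, each having property 1 and reading a bounded number of bits.*

*Proof. The ambiguity set.* In each stage use

$$
z=(e,w,\varepsilon,\beta,\zeta)\in[-1,1]^m\times[-1,1]^n\times[-1,1]^2\times U,
$$

omitting $\zeta$ if $U=\{0\}$. Prescribe $\mathbb Ee_i=2/m-1$, mean zero for all other coordinates, and $\mathbb E\zeta^2\le v$. We write $(z,z')$ for $(z_1,z_2)$.

Call $z$ a *corner* if all coordinates other than $\zeta$ are $\pm1$. Decode a corner by

$$
\pi(z)=(\kappa,\varepsilon w,\varepsilon\zeta),
$$

where $\kappa=i$ if $e_i$ is the only positive coordinate of $e$, and $\kappa=0$ if there is no such $i$. A law in $\mathcal P_k$ carried by corners has $\mathbb P(e_i=1)=1/m$. Its image under $\pi$ therefore lies in $\mathcal M$.

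Conversely, every regular $P\in\mathcal M$ has a *lift* in $\mathcal P_k$. Draw $(\kappa,b,u)$ from $P$, draw independent fair signs $\varepsilon,\beta$, and put

$$
e_i=2\cdot1[\kappa=i]-1,\qquad w=\varepsilon b,\qquad \zeta=\varepsilon u.\tag{3.3}
$$

*The cost.* Choose a rational $B\ge\max(|g_0|+|g_1|)$. For corners $z,z'$ and $|x|\le1$, define

$$
g(x,z,z')=g_0(\pi z,\pi z')+x\,g_1(\pi z,\pi z')+B\varepsilon\varepsilon'\beta'.\tag{3.4}
$$

The last term has mean zero under any product of admissible laws, since $\mathbb E\varepsilon=0$.

Regard $g$ as a sum of terms $\gamma_\nu$, possibly a single one. Let $\xi$ collect the coordinates of $(z,z')$ other than $\zeta,\zeta'$, and let $S_\nu$ index those on which $\gamma_\nu$ depends. For each pattern $\chi\in\{-1,1\}^{S_\nu}$, the term is an affine function $\gamma_{\nu\chi}(x,\zeta,\zeta')$. Let $C_\nu$ bound all $|\gamma_{\nu\chi}|$ on $[-1,1]\times U^2$, and set

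$$
\hat\gamma_\nu=\max_\chi\Big[\gamma_{\nu\chi}(x,\zeta,\zeta')-C_\nu\sum_{l\in S_\nu}(1-\chi_l\xi_l)\Big].\tag{3.5}
$$

At a corner, every wrong pattern is penalized by at least $2C_\nu$. Thus $\hat g=\sum_\nu\hat\gamma_\nu$ is convex and agrees with $g$ at corners.

Write each affine piece of (3.5) as $\ell_{\nu\chi}(z,z')+c_{\nu\chi}x$. The program has cost $\sum_\nu x_{3\nu}$ and constraints

$$
0\le x_1\le1,\qquad -x_1\le x_2\le x_1,\qquad \ell_{\nu\chi}(z,z')x_1+c_{\nu\chi}x_2\le x_{3\nu}\le C_\nu\quad\forall\nu,\chi.\tag{3.6}
$$

It satisfies the assumptions of Section 2. Under the last hypothesis of the lemma, each $|S_\nu|$ is bounded, which gives the polynomial running time.

We have $Q=x_1\hat g(x_2/x_1,z,z')$ for $x_1>0$, and $Q=0$ for $x_1=0$. Let $W_{\rm nest}$ and $W_{\rm ind}$ be the values with $x_1$ fixed at 1. Then

$$
V_{\rm nest}=\min\{0,W_{\rm nest}\},\qquad V_{\rm ind}=\min\{0,W_{\rm ind}\}.
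$$

*The nested value.* Let $\mathbb P_1$ be the lift of any regular law. After seeing $z$, let nature use the same lift for $z'$, but with $\beta'$ replaced by $\varepsilon\varepsilon'$. This is still a fair sign, so the law lies in $\mathcal P_2$. The last term of (3.4) now equals $B$, and $g\ge0$ for every $x$. Hence $W_{\rm nest}\ge0$ and $V_{\rm nest}=0$.

*Proof of (a).* Let a continuous $y$ pass the test. The functions $\phi_0=\mathbb Eg_0$ and $\phi_1=\mathbb E[yg_1]$ are continuous on the weakly compact set $\mathcal M^2$. The compact set $\{\phi_1\ge0\}$ contains no tight pair, so $\phi_0$ is bounded above there by a negative constant. Outside that set, $\phi_0\le0$ and $\phi_1<0$. Consequently, for small $\lambda>0$,

$$
|\lambda y|\le1,\qquad \max_{\mathcal M^2}(\phi_0+\lambda\phi_1)<0.
$$

Use the policy $\lambda y(\pi z)$ at corners and extend it by Lemma 2.4, rounding all coordinates except $\zeta,\zeta'$ to $\pm1$. Rounding preserves independence and membership in $\mathcal P_k$. Therefore $W_{\rm ind}\le\max(\phi_0+\lambda\phi_1)<0$.

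*Proof of (b).* Take a policy with $x_1=1$ and negative worst-case cost. For $\kappa\ne0$, let $y(\omega)$ be the average of $x_2$ over the four corners (3.3). Put $y=0$ for $\kappa=0$. Under the lifts of a tight pair, the expected cost is exactly $\mathbb E[yg_1]$, so this number is negative. ∎

### 3.3 First-order moment information

**Theorem 3.1.** *Deciding whether $V_{\rm ind}<0$ is EXPTIME-hard for instances with $I_1=I_2=\emptyset$ and $V_{\rm nest}=0$.*

*Proof.* Let $L\in{\rm EXPTIME}$, and take a machine as in Lemma 2.3(a) for the complement of $L$. On a given input, encode its configurations by $c\in\{-1,1\}^p$, with $p$ polynomial in the input length. Use statements $(i,c)$ for $i=1,2,3$, and the following rules:

- $(1,c)$ with no premises, if $c$ is an accepting terminal configuration;
- $(1,c)\Leftarrow(2,c_2),(3,c_3)$, if $c$ is universal with successors $c_2,c_3$, or if $c$ is existential and $c_2=c_3$ is a successor;
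- $(2,c)\Leftarrow(1,c)$ and $(3,c)\Leftarrow(1,c)$.

The goal is $(1,c_0)$, where $c_0$ is the initial configuration. Since all computation paths are finite, the goal lies in a self-supporting set exactly when the machine accepts. By Lemma 3.1, system (3.1) is solvable exactly when the input lies in $L$.

Each row of the system has the form $\sum_{i=1}^3a_{ji}\,y(i,c_i)<0$, with one of five coefficient vectors $a_j$. Encode a row by $c_1,c_2,c_3$ and five bits $t_1,\dots,t_5$, of which only $t_j$ is positive. Unused configurations are arbitrary. Valid codes are recognizable in polynomial time. Adding variables for the gates of a recognizing circuit gives, in polynomial time, a 3-CNF formula $\Phi$ whose satisfying assignments project onto the valid codes.

Let $m=3$ and $U=\{0\}$, and let $n$ be the number of variables of $\Phi$. Read $b'$ as an assignment, with parts $t'_j$ and $c'_i$. Read the first $p$ bits of $b$ as a configuration $c$. Define

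$$
\begin{aligned}
g_0&=-1[\kappa=0]-1[\kappa'=0]-\#\{\text{clauses violated by }b'\}-\sum_{i=1}^3\sum_{l=1}^p1[\kappa=i,\ c[l]\ne c'_i[l]],\\
g_1&=3\sum_{j=1}^5\sum_{i=1}^3a_{ji}\,1[\kappa=i,\ t'_j=1],
\end{aligned}
$$

where $c[l]$ is the $l$th bit of $c$. This is a test to which the polynomial bound of Lemma 3.2 applies.

In a tight pair, $\kappa$ is uniform, $b'$ almost surely encodes a row, and $c=c'_\kappa$ almost surely. By independence, $\mathbb E[y(\kappa,c)g_1]$ is an average of left sides of rows. Hence a solution of (3.1) passes the test. It is continuous because $\Theta$ is finite.

Conversely, fix a row. Let $P$ be uniform on the three points $(i,(c_i,\mathbf 1),0)$. Under $P'$, let $\kappa'$ be uniform and let $b'$ be a satisfying assignment encoding the row. This pair is tight. Thus, if $y$ passes the test, then $(i,c)\mapsto y(i,(c,\mathbf 1),0)$ satisfies every row. Lemma 3.2 completes the proof. ∎

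### 3.4 One second-moment bound in each stage

We now need a test whose tight pairs carry a real parameter. It comes from the following inequality. Define

$$
D(s)=3s^2-20s+40,
$$

which is positive on $\mathbb R$, and

$$
\Lambda(s,s')=D(s')+(s'-10)^2+4-4s(s'-10)=144+4(s-s')(10-s').\tag{3.7}
$$

**Lemma 3.3.** *For $s,s'\in[-1,1]$,*

$$
\sqrt{\Lambda(s,s')}+\sqrt{\Lambda(s',s)}\le24,
$$

*with equality if and only if $s=s'$.*

*Proof.* Both radicands are at least $144-88>0$. With $d=s-s'$, their sum is $288+4d^2$ and their difference is $4d(20-s-s')$. The sum $S$ of their square roots therefore satisfies

$$
S^2=576+8d^2-\frac{16d^2(20-s-s')^2}{S^2}.
$$

In particular $S^2\le608$. Since $16\cdot18^2/608>8.5$, it follows that $S^2\le576-d^2/2$. If $d=0$, both radicands equal $144$. ∎

**Theorem 3.2.** *The halting problem reduces to deciding whether $V_{\rm ind}<0$ for instances with $V_{\rm nest}=0$. This holds with scalar decisions $x_1,x_2,x_3$, a fixed number of constraints, and one fixed ambiguity set $\mathcal P_1=\mathcal P_2$ having a single second-moment bound.*

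*Proof. Step 1: the rules.* Fix the machine of Lemma 2.3(b). Index its counters by $p\in\{2,3\}$. Following Minsky's prime-power encoding, call $2^{-n_2}3^{-n_3}$ the *code* of the counter values $(n_2,n_3)$. Zero tests will be checked by a side premise, a device used by Lincoln, Mitchell, Scedrov and Shankar [6].

Introduce a name $R_q$ for each state $q$, three names $T,T_2,T_3$, and a copy $\bar A$ of each of these names $A$. A statement is a name together with an argument in $[-1,1]$. The statements $T(1),T_2(1),T_3(1)$ have rules with no premises. For all $t\in[-1,1]$ and $p\in\{2,3\}$, include

$$
\bar A(t)\Leftarrow A(t),\qquad T_p(t/p)\Leftarrow\bar T_p(t),\qquad T(t/p)\Leftarrow\bar T(t).
$$

If state $q$ increments counter $p$, include $R_q(t)\Leftarrow\bar R_{q_1}(t/p)$ for all $t$. If it tests counter $p$, include for all $t$

$$
R_q(t)\Leftarrow\bar R_{q_1}(t),\ \bar T_{5-p}(t),\qquad\qquad R_q(t/p)\Leftarrow\bar R_{q_2}(t),\ \bar T(t).
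$$

The goal is $R_{q_0}(t_0)$, where $q_0$ is the initial state and $t_0$ codes the input. These rules satisfy the hypotheses of Section 3.1.

Suppose the machine runs forever. Take the statements $R_q(t)$ along its run, all $T_p(p^{-k})$ with $k\ge0$, all $T(t)$ with $t$ a code, and the copies of these statements. They form a self-supporting set containing the goal.

Conversely, let $Z$ be self-supporting. If $T_p(t)\in Z$ and $t>0$, then $t=1$ or $T_p(pt)\in Z$. Arguments cannot exceed 1, so $t=p^{-k}$ for some $k\ge0$. Likewise, if $T(t)\in Z$ and $t>0$, then $t$ is a code.

Now let $R_q(t)\in Z$ with $t$ a code. Then $q$ is not halting. A zero branch can support this statement only if the tested counter is zero, and a decrement branch only if it is positive. So the statement for the next configuration also lies in $Z$. Hence the goal lies in a self-supporting set exactly when the machine runs forever.

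Let $K$ be the number of names, including copies. No name occurs twice in a rule, so (3.1) takes the form

$$
\sum_{i=1}^Ka_{ji}\,y_i(f_{ji}(s))<0\qquad(j\in J,\ s\in[-1,1]),\tag{3.8}
$$

where each $f_{ji}$ is a rational affine map of $[-1,1]$ into itself, possibly constant. The number $K$ and the finite set $J$ do not depend on the input. By Lemma 3.1, (3.8) has a continuous solution if the machine halts, and no bounded solution otherwise.

*Step 2: the test.* Choose a rational $\eta\in(0,1]$ so small that, for every $j$, the polynomial $D-\eta^2\sum_if_{ji}^2$ has positive leading coefficient and negative discriminant. Complete the square. Every positive rational is a sum of four rational squares, so this polynomial is a sum of eight squares of rational affine functions. With $m=K+9$, we can therefore compute rational affine functions $h_{ji}$ such that

$$
h_{ji}=\eta f_{ji}\quad(i\le K),\qquad \sum_{i=1}^{m-1}h_{ji}^2=D.\tag{3.9}
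$$

Take $U=[-13,13]$ and $v=144/m$. The bits $b$ consist of a sign $\sigma$ and further bits that determine a row $\rho\in J$ through a fixed surjection. For real $t$, define

$$
\theta(\omega)=m\sigma\,1[\kappa=m],\qquad
H_j(\omega,t)=\begin{cases}0,&\kappa=0,\\ h_{j\kappa}(t),&1\le\kappa<m,\\ t-10-2\sigma,&\kappa=m,\end{cases}
$$

and

$$
F_j(\omega,\omega')=mH_j(\omega,\theta(\omega'))\,u+mH_j(\omega',\theta(\omega))\,u'-288.
$$

With a rational $M\ge1+2\max_{j,\omega,\omega'}|F_j|$, put

$$
\begin{aligned}
g_0&=F_{\rho'}-M\big(1-m\,1[\kappa=m,\ \rho=\rho']\big)-1[\kappa=0]-1[\kappa'=0],\\
g_1&=m\sum_{i=1}^Ka_{\rho'i}\,1[\kappa=i].
\end{aligned}
$$

These functions have property 1 of a test.

*Step 3: the tight pairs.* Let $(P,P')\in\mathcal M^2$, and put $s=\mathbb E_P\theta$ and $s'=\mathbb E_{P'}\theta$. Both lie in $[-1,1]$. Since $H_j$ is affine in $t$, independence gives

$$
\mathbb EF_j=m\mathbb E_P[H_j(\omega,s')u]+m\mathbb E_{P'}[H_j(\omega',s)u']-288.\tag{3.10}
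$$

From $P(\kappa=i)\le1/m$ and (3.9), we obtain

$$
m\mathbb E_PH_j(\omega,s')^2\le D(s')+(s'-10)^2+4-4s(s'-10)=\Lambda(s,s').\tag{3.11}
$$

The symmetric bound holds for $P'$. Also $m\mathbb Eu^2\le144$ and $m\mathbb Eu'^2\le144$. The Cauchy–Schwarz inequality and Lemma 3.3 give

$$
\mathbb EF_j\le12\sqrt{\Lambda(s,s')}+12\sqrt{\Lambda(s',s)}-288\le0.\tag{3.12}
$$

Now let $j$ be a most likely value of $\rho'$, and put $\delta=P'(\rho'\ne j)$. Then $\mathbb EF_{\rho'}\le\mathbb EF_j+(M-1)\delta$. By independence,

$$
m\,(P\otimes P')(\kappa=m,\ \rho=\rho')\le mP(\kappa=m)(1-\delta)\le1-\delta.
$$

Consequently

$$
\mathbb Eg_0\le\mathbb EF_j-\delta-P(\kappa=0)-P'(\kappa'=0)\le0.
$$

This proves properties 2 and 3.

For a tight pair we have $\delta=0$ and equality in (3.12). Lemma 3.3 gives $s=s'$. Each of the first two terms in (3.10) is then at most $144$, so both equal $144$. Using (3.11),

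$$
m\mathbb E_P\big(u-H_j(\omega,s)\big)^2\le144-288+144=0.
$$

Thus every tight pair has a row $j$ and a parameter $s$ such that, almost surely,

$$
\rho'=j,\qquad u=\eta f_{ji}(s)\ \text{ on }\{\kappa=i\}\quad(1\le i\le K).\tag{3.13}
$$

Conversely, every $(j,s)\in J\times[-1,1]$ occurs. Define $P$ as follows. The slot $\kappa$ is uniform on $\{1,\dots,m\}$. If $\kappa<m$, set $b=\mathbf 1$. If $\kappa=m$, set $\rho=j$ and give $\sigma$ conditional mean $s$. In both cases set $u=H_j(\omega,s)$. Define $P'$ in the same way, except that $\rho'=j$ in every slot.

Since $D\le63$ on $[-1,1]$, we have $|u|,|u'|\le13$. Moreover $\mathbb E_P\theta=\mathbb E_{P'}\theta=s$, and $m\mathbb Eu^2=m\mathbb Eu'^2=\Lambda(s,s)=144$. So the pair lies in $\mathcal M^2$, and by (3.10) it is tight. In slots $1,\dots,K$, the bits under $P$ do not depend on $j$ or $s$.

*Step 4: conclusion.* Suppose the machine halts. Take a continuous solution of (3.8) and extend each $y_i$ continuously to $\mathbb R$. Put $y(\omega)=y_\kappa(u/\eta)$ for $1\le\kappa\le K$, and $y=0$ in the other slots. By (3.13), $\mathbb E[yg_1]$ at any tight pair is a left side of (3.8). Hence $y$ passes the test, and $V_{\rm ind}<0$ by Lemma 3.2(a).

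Suppose $V_{\rm ind}<0$. By Lemma 3.2(b), some bounded $y$ passes the test. The tight pairs constructed in Step 3 show that $y_i(t)=y(i,\mathbf 1,\eta t)$ solves (3.8). Hence the machine halts.

Finally, $m,n,U,v$ do not depend on the input. Treating (3.4) as a single term makes $x_3$ scalar and fixes the number of constraints in (3.6). ∎

## 4 Upper Bounds and the Main Theorem

**Lemma 4.1.** *If $I_1=I_2=\emptyset$, then $V_{\rm ind}$ and $V_{\rm nest}$ are rational and computable in exponential time.*

*Proof.* By Lemma 2.4, restricting both supports to the vertices of their boxes leaves $V_{\rm ind}$ unchanged. The same holds for $V_{\rm nest}$. Indeed, suprema and partial minimization preserve joint convexity, so each integrand in (1.1) is convex in its random vector.

The laws in $\mathcal P_k$ carried by vertices form a polytope. Its extreme points have at most $r_k+1$ atoms and polynomial encoding length, so their set $\mathcal E_k$ can be listed in exponential time.

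Introduce feasible decisions $x_1,x_2(z_1),x_3(z_1,z_2)$ for all vertices, with total cost $C(z_1,z_2)$. Then $V_{\rm ind}$ is the least $t$ such that $t\ge\mathbb E_{\mathbb P_1\otimes\mathbb P_2}C$ for all $\mathbb P_k\in\mathcal E_k$. For $V_{\rm nest}$, add variables $t(z_1)$ and instead require $t\ge\mathbb E_{\mathbb P_1}t(z_1)$ and $t(z_1)\ge\mathbb E_{\mathbb P_2}C(z_1,z_2)$. Both are linear programs of exponential size. ∎

**Lemma 4.2.** *The value $V_{\rm nest}$ is algebraic and exactly computable. So is $V_{\rm ind}$ if $I_1=\emptyset$ or $I_2=\emptyset$.*

*Proof.* By Lemma 2.1, it suffices to give first-order definitions. For $V_{\rm nest}$, Lemma 2.2 replaces each law by finitely many real variables.

If $I_1=\emptyset$, Lemma 2.4 restricts $z_1$ to vertices. The policy and $\mathbb P_1$ are then finite vectors, and Lemma 2.2 applies to $\mathbb P_2$.

If $I_2=\emptyset$, convexity restricts $\mathbb P_2$ to the finite set $\mathcal E_2=\{\mathbb P^1,\dots,\mathbb P^N\}$. Put $Q_l=\mathbb E_{\mathbb P^l}Q$. We claim that $V_{\rm ind}<\tau$ if and only if there exist $x_1\in\mathcal X_1$ and $(\eta_l,\xi_l,\lambda_l)$ with $\eta_l<\tau$ and $\lambda_l\ge0$ such that

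$$
\forall z_1\in\Omega_1\ \exists x_2\in\mathcal X_2\ \forall l:\quad
Q_l(x_1,x_2,z_1)\le\eta_l+\xi_l^\top(z_1-\mu_1)+\sum_{i\in I_1}\lambda_{li}(z_{1i}^2-v_{1i}).\tag{4.1}
$$

For sufficiency, select $x_2(z_1)$ by Lemma 2.1 and take expectations.

For necessity, fix a policy with worst-case cost below $\tau$. Let $\psi_l(\mu,v)$ be the supremum of its expected cost $Q_l$ over laws on $\Omega_1$ with mean $\mu$ and second-moment bounds $v$. This function is concave, bounded above, nondecreasing in $v$, and finite near $(\mu_1,v_1)$. It therefore has a supergradient $(\xi_l,\lambda_l)$ at that point, with $\lambda_l\ge0$. Apply the supergradient inequality at the moments of $\delta_{z_1}$. This gives (4.1) with $\eta_l=\psi_l(\mu_1,v_1)<\tau$. ∎

**Lemma 4.3.** *Given an instance and a rational $\epsilon>0$, one can compute a rational number in $[V_{\rm ind},V_{\rm ind}+\epsilon]$.*

*Proof.* By Lemma 4.1, we may assume that there is a second-moment bound. Put $\Delta=\min_{k,\,i\in I_k}(v_{ki}-\mu_{ki}^2)>0$. Compute a bound $B\ge\sup|Q|$ by Lemma 2.1.

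Take rational grids of spacing at most $h$ in all coordinates, where $h$ is rational and $\lambda=h^2/(4\Delta)\le1$. Let $\mathcal P_k^h$ consist of the grid laws with mean $\mu_k$ and second-moment bounds $v_{ki}+h^2/4$. Let $V_h$ be the value of (1.2) for these sets. They are rational polytopes, so $V_h$ is given by a finite linear program as in Lemma 4.1.

Rounding maps $\mathcal P_k$ into $\mathcal P_k^h$, so Lemma 2.4 gives $V_{\rm ind}\le V_h$. Conversely, if $\mathbb P\in\mathcal P_k^h$, then $(1-\lambda)\mathbb P+\lambda\delta_{\mu_k}\in\mathcal P_k$. Making this replacement in both stages changes the expected cost of any policy by at most $4\lambda B$. Hence $V_h\le V_{\rm ind}+4\lambda B$, and it remains to choose $h$ small. ∎

We can now state the main result.

**Theorem 4.1.** *Under the assumptions of Section 2, each of the questions*

$$
\text{“is } V_{\rm ind}<V_{\rm nest}\text{?”}\qquad\text{and}\qquad\text{“given }\tau\in\mathbb Q,\text{ is }V_{\rm ind}<\tau\text{?”}
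$$

*is:*

*(a) EXPTIME-complete when $I_1=I_2=\emptyset$;*

*(b) decidable when $I_1=\emptyset$ or $I_2=\emptyset$;*

*(c) r.e.-complete in general, and already so for fixed dimensions and one fixed set $\mathcal P_1=\mathcal P_2$ with a single second-moment bound.*

*Proof.* Theorems 3.1 and 3.2 give the lower bounds for both questions, since their instances have $V_{\rm nest}=0$. Lemmas 4.1 and 4.2 give the upper bounds in (a) and (b). For (c), apply Lemma 4.3 with $\epsilon=1,1/2,1/4,\dots$, and accept once the result is below $\tau$, or below the computable algebraic number $V_{\rm nest}$, respectively. ∎

**Corollary 4.1.** *No algorithm converts every instance of (1.2) into a finite linear, second-order cone or semidefinite program with rational data and the same optimal value. It is also undecidable whether restricting $x_2,x_3$ to affine decision rules leaves the value of (1.2) unchanged.*

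*Proof.* By Lemma 2.1, the sign of the value of such a conic program is decidable. A conversion would thus contradict Theorem 3.2.

An affine rule has the same cost in the nested and independent models, namely its cost at $(\mu_1,\mu_2)$. In the instances of Theorem 3.2 this cost is at least $V_{\rm nest}=0$, and the zero rule is feasible in (3.6). Affine rules are therefore optimal for (1.2) exactly when the machine does not halt. ∎

## 5 An Example and Discussion

### 5.1 A small example

The two models can differ even when there are no decisions to make. Let $z_1\in[-1,1]$ and $z_2\in[-1,1]^2$ have mean zero, and take

$$
Q=\max\{|z_{21}+z_{22}|+z_1-1,\ \ |z_{21}-z_{22}|-z_1-1\}.
$$

By convexity, only vertices matter, so $z_1$ is a fair sign. At vertices, $Q=1+z_1z_{21}z_{22}$. Independence gives $V_{\rm ind}=1$. In the nested model, nature can take $z_{21}$ to be a fair sign and $z_{22}=z_1z_{21}$, which gives $V_{\rm nest}=2$. The last term of (3.4) uses the same mechanism.

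### 5.2 Comparisons and discussions

| Second-moment bounds | Affine rules | Nested value | Deciding $V_{\rm ind}<V_{\rm nest}$ |
|---|---|---|---|
| None | Conic program [5] | Exactly computable | EXPTIME-complete |
| In one stage only | Conic program [5] | Exactly computable | Decidable |
| In both stages | Conic program [5] | Exactly computable | Undecidable |

Since ${\rm P}\ne{\rm EXPTIME}$, the first row rules out a polynomial-time algorithm without any unproved complexity assumption. Fixing $x_1=1$ in (3.6) shows that the lower bounds for the threshold question also hold when only right-hand sides are uncertain.

The undecidability concerns exact comparison, and Lemma 4.3 shows that it does not extend to additive approximation. The dimension of the random vectors in Theorem 3.2 is fixed, but we have not tried to make it small. In particular, the results do not settle the case of one scalar random variable per stage, which includes the two-period inventory models of [17].
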